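# XBART warm starts can slow BART down exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Hahn propose starting the BART sampler at forests produced by their XBART algorithm, and they report better accuracy and coverage than with the usual cold start at root trees. This paper shows that the comparison can be reversed by an exponential margin. For any fixed numbers of trees and XBART sweeps, we construct a high-signal linear regression with $n$ observations and at most $n^6$ binary predictors, many of them duplicates. XBART is inconsistent there, and the warm-started sampler stays inconsistent, with coverage near zero, for $e^{cn}$ sweeps. On the same data, $n^4$ sweeps from a cold start give a consistent estimate and 95% intervals with asymptotically nominal coverage. Error and coverage are averaged over the design points. A second example, for samplers without swap moves, uses a distribution that does not depend on $n$. With probability as close to one as desired, the cold start reaches any given accuracy in a bounded number of sweeps, while the warm start stays inconsistent for any prescribed polynomial number. Both results concern the original backfitting sampler, including its variance update, and XBART without variable subsampling.

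## 1 Introduction

Bayesian additive regression trees, or BART (Chipman et al., 2010), are widely used because they combine accurate prediction with a measure of uncertainty. Their main cost is a Markov chain that changes each tree by one small move at a time. XBART (He et al., 2019; He and Hahn, 2020) instead regrows each tree from its root, choosing splits with probability proportional to their marginal likelihood.

XBART does not target the BART posterior. For inference, He and Hahn (2020, Section 5) therefore recommend a *warm start*: run XBART briefly, then launch BART chains from its draws. In their experiments this beats the *cold start* at root trees in error, coverage and running time. The same strategy is used in causal inference (Krantsevich et al., 2023). It is natural to hope for a theorem saying that a warm start is at least never much worse than a cold one.

Existing lower bounds do not settle the matter. Ronen et al. (2022) and Kim and Ročková (2023) prove slow mixing for a single tree. The closest work is Tan et al. (2024), which treats ensembles on a fixed grid, with known variance and with all leaf values integrated out of the acceptance ratio. They prove lower bounds, such as $n^{1/2}$ for additive functions, on the time a cold start needs to reach the optimal forests. They examine other initializations by simulation. These results bound mixing or hitting times, and a chain can mix slowly while estimating the mean function well.

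This paper shows that the hoped-for theorem is false. Section 2 describes the algorithms. Section 3 gives a high-signal design with duplicated binary predictors on which the cold start is consistent and calibrated after $n^4$ sweeps, while the warm start is neither for $e^{cn}$ sweeps. The exact posterior sides with the cold start. Section 4 gives a separation of arbitrary polynomial order for a fixed distribution, when swap moves are not used. To our knowledge these are the first separations between the two starts, and the first exponential lower bound for the unmodified sampler with several trees.

In both examples, one part of the signal can be fitted either by a few well-chosen splits or by many mediocre ones. The mediocre splits happen to fit the rest of the signal too. Random proposals find the mediocre splits. XBART finds the good ones, and so removes the incentive for any further split.

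Several tools are borrowed. The lower bounds are bottleneck arguments in the style of Jerrum (1992); see also Bandeira et al. (2022), and Yang et al. (2016, Appendix A.2) for an exponential bottleneck in variable selection. The cold-start analysis of Section 3 adapts the locally stationary distributions of Liu et al. (2024). Section 4 combines the known difficulty of pure interactions (Tan et al., 2024) with the idea that low-order terms can lead a local algorithm to high-order ones (Abbe et al., 2022).

## 2 Two ways to start a BART sampler

### 2.1 The model and the sampler

All predictors are binary. A predictor is an *available rule* at a node if it is not constant on the observations there. Fix $L\ge1$, $\alpha\in(0,1)$ and $\beta,\tau,a,b>0$.

Under the prior, the $L$ trees are independent. A node at depth $d$ with an available rule splits with probability $q_d=\alpha(1+d)^{-\beta}$, on a uniformly chosen available rule. Leaf values are independent $N(0,\tau)$. The errors are modeled as $N(0,\sigma^2)$, with $\sigma^2\sim\text{inverse-Gamma}(a,b)$.

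Let $\theta$ denote the trees together with their vector $\mu$ of leaf values. Write $B(\theta)$ for the number of leaves, $F=F_\theta$ for the sum of the trees, and $\Pi(\theta)$ for the prior density. Put
$$S(\theta)=\frac1n\sum_{i=1}^n\{y_i-F(x_i)\}^2,\qquad w(\theta)=\Pi(\theta)\Big\{S(\theta)+\frac{2b}{n}\Big\}^{-n/2-a},\qquad W(A)=\int_A w .$$
The posterior of $(\theta,\sigma^2)$ is denoted $\pi$. Its marginal density $\pi(\theta)$ is proportional to $w(\theta)$.

A *sweep* draws $\sigma^2$ from its full conditional and then updates the trees in order. A tree update is a Metropolis–Hastings step on that tree's structure, with its own leaf values integrated out, followed by a conditional draw of those values. The proposals are those of Chipman et al. (2010).

- **Grow:** choose uniformly a leaf that has an available rule, and split it on a uniform available rule.
- **Prune:** choose uniformly a node with two terminal children, and delete them.
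- **Change:** choose an internal node uniformly, and redraw its rule uniformly from those available.
- **Swap:** exchange the rules of a uniformly chosen internal parent and child.

The move probabilities are fixed, and the first three are positive. A proposal that is impossible, or that creates an empty leaf, is rejected. A *draw* is the function $F$ at the end of a sweep. The cold start has $L$ root trees, each equal to the sample mean divided by $L$.

Suppose a node is split into children with $N_0$ and $N_1$ observations, on which the partial residual has means $\bar\rho_0$ and $\bar\rho_1$. The marginal likelihood is then multiplied by
$$\Lambda=\frac{\phi(\bar\rho_1;\,0,\ \tau+\sigma^2/N_1)}{\phi(\bar\rho_1;\,\hat\mu,\ \hat v+\sigma^2/N_1)},\qquad \hat\mu=\frac{\tau N_0\bar\rho_0}{\sigma^2+\tau N_0},\quad \hat v=\frac{\tau\sigma^2}{\sigma^2+\tau N_0},\tag{1}$$
where $\phi$ is the normal density with the indicated mean and variance.

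### 2.2 XBART and the warm start

XBART begins at the same root trees, with $\sigma^2$ equal to the sample variance, and regrows each tree in turn on its partial residual. At a node of depth $d$ with available rules $\mathcal C$, each rule has weight $\Lambda$ and stopping has weight $|\mathcal C|(q_d^{-1}-1)$. One option is drawn in proportion to these weights. Leaf values are drawn from their Gaussian conditionals. There is no variable subsampling or depth limit.

As in He and Hahn (2020), $\sigma^2$ is redrawn after each tree from $\text{inverse-Gamma}(n+a_\sigma,\,nS+b_\sigma)$. XBART's own $\tau$ starts at a positive constant. It either stays there or is redrawn between sweeps from $\text{inverse-Gamma}(B+a_\tau,\,|\mu|^2+b_\tau)$. These hyperparameters are fixed and positive.

XBART runs for a fixed number $I$ of sweeps; He and Hahn recommend $I=40$. A *warm chain* is a BART chain started at the end of one of these sweeps, with one chain per sweep.

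Below, $c$ and $C$ are positive constants that do not depend on $n$. "With high probability" means with probability tending to one.

### 2.3 A bound on where the sampler can go

**Lemma 1.** *Suppose $S(\theta)\ge s_0>0$ for all $\theta$. Start the sampler at $\theta_0$, and let $E$ be the event that the first variance draw is at least $s_0/2$. For large $n$, $\mathbb P(E^c)\le e^{-cn}$. From the end of the first sweep onward, the law of the state after any update, restricted to $E$, is at most $n^{B(\theta_0)}\pi/\pi(\theta_0)$. In particular,*
$$\mathbb P(\theta\in A,\ E)\le n^{B(\theta_0)}\,W(A)/w(\theta_0).\tag{2}$$

*Proof.* The first claim is a Gamma tail bound. The update of tree $l$ has a transition density $Q_l$ that is reversible for $\pi$. Let $\omega_0=(\theta_0,\sigma^2),\dots,\omega_L=(\theta_1,\sigma^2)$ be the states in the first sweep. They are determined by $\theta_0$, $\theta_1$ and $\sigma^2$. By detailed balance, the density of $(\theta_1,\sigma^2)$ is
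$$\pi(\sigma^2\mid\theta_0)\prod_l Q_l(\omega_{l-1},\omega_l)=\frac{\pi(\theta_1,\sigma^2)}{\pi(\theta_0)}\prod_lQ_l(\omega_l,\omega_{l-1}).$$
The last product consists of probabilities and one normal density for each leaf of $\theta_0$. Each density is at most $(n/\sigma^2+1/\tau)^{1/2}$, which is at most $n$ on $E$. Later updates preserve $\pi$, so they preserve the bound. ∎

## 3 An exponential separation

In this section $\|F\|^2=n^{-1}\sum_iF(x_i)^2$. The *estimate* given by a collection of draws is their average. Its *coverage* is the fraction of distinct design points at which the true mean lies between the empirical 2.5% and 97.5% quantiles of the draws.

**Theorem 1.** *Fix $L$, $I$, the hyperparameters and the move probabilities. There exist $\sigma_0>0$ and, for infinitely many $n$, a design with at most $n^6$ binary predictors and a linear mean function $f$, bounded on the design uniformly in $n$, with the following properties. Let $y_i=f(x_i)+\sigma_0\epsilon_i$, with independent standard normal $\epsilon_i$.*

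*(a) For every $\varepsilon>0$ there is $c>0$ such that the following holds with high probability. Every nonempty collection of draws, taken from XBART and from the first $e^{cn}$ sweeps of the warm chains, has coverage at most $\varepsilon$ and an estimate $\hat f$ with $\|\hat f-f\|^2\ge\frac12-\varepsilon$.*

*(b) For the first $n^4$ draws of the cold chain, $\|\hat f-f\|\to0$ and the coverage tends to $0.95$, both in probability.*

*(c) The posterior probability of $\{\|F-f\|>0.01\}$ tends to zero in probability. The probability that the cold chain lies in this set after sweep $t$ tends to zero uniformly over $t\ge n^4$.*

The example exploits feedback through $\sigma^2$. The mean has a few large group effects and many small cluster effects. While the cluster effects are unfitted they inflate $\sigma^2$, and no single one of them pays for a deep split. XBART fits the groups and stops. The cold chain isolates clusters one at a time in order to fit their *group* effects, and it picks up the cluster effects on the way.

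### 3.1 The design and notation

Let $R=\lceil 8/\beta\rceil+14$, let $J\to\infty$ through multiples of $2R$, and set
$$k=\lfloor(\beta/4)\log J\rfloor,\qquad n=2Jk.$$
The observations form $J+1$ cells. Cell $0$, the *baseline*, has $n/2$ observations. Cells $1,\dots,J$, the *clusters*, have $k$ each. The clusters are divided into $R$ equal *groups*. The baseline and the groups are called *blocks*.

The predictors are the $R$ group indicators and $M=n^5$ copies of the indicator of each cluster. We call the latter *markers*. Let $f=g+h$, where both terms vanish on the baseline. On group $r$ we set $g=4^r$, with $h=1$ on half of its clusters and $h=-1$ on the others. Thus $\|h\|^2=1/2$. Choose
$$\sigma_0^2\le\min\{R^{-2},\ \beta/1000,\ 10^{-5}e^{-2C_*}\},\qquad C_*=2L(\beta+8)/\beta,$$
and put $S_*=\sigma_0^2+1/2$.

Let $\bar y$ be the function of cell means and $v$ the within-cell mean square, so that $S(\theta)=v+\|\bar y-F\|^2$. By the law of large numbers and a Gaussian union bound, we may condition on data for which
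$$v\to\sigma_0^2,\qquad\|\bar y-f\|\to0,\qquad\max_j|\bar y_j-f_j|\le1/10 .$$
Lemma 1 then applies with $s_0=\sigma_0^2/2$.

A split on a marker cuts off one cluster, which cannot be split again. Call all other nodes *main*. A main node at depth $d$ is a union of blocks with at most $d$ clusters removed. It either contains the baseline or lies within one group. A tree has at most $R+1$ main nodes at each depth, and its depth is at most $J$.

For large $n$ the prior satisfies
$$\Pi(\theta)\ge n^{-(\beta+7)B(\theta)}e^{-|\mu|^2/2\tau}.\tag{3}$$

### 3.2 What XBART returns

**Proposition 1.** *After each of its $LI$ tree updates, XBART satisfies $B=o_p(J)$, $|\mu|^2=O_p(J)$ and $\|F-g\|=o_p(1)$.*

*Proof.* We use induction over the updates. The hypotheses before an update are as follows.

- Each tree is within $o_p(1)$, in norm, of a block-constant function of norm $O_p(1)$.
- $\sigma^2=O_p(1)$, and $\sigma^2\ge1/2$ with high probability.
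- $1/\tau=o_p(n)$ and $\tau=O_p(n)$.

They hold initially. Under them, the cell means of the partial residual are $\rho=\gamma+h+e$, where $\gamma$ is block-constant of norm $O_p(1)$ and $\|e\|=o_p(1)$. It suffices to treat deterministic sequences of such inputs. Passing to a subsequence and changing $e$, we may take the $R+1$ values of $\gamma$ to be fixed. Call a node *pure* if $\gamma$ is constant on it.

*Impure nodes.* Consider an impure union of whole blocks containing the baseline. Its block means converge to values that are not all equal. Hence some group has a mean bounded away from that of the rest of the node, and by (1) its indicator has $\log\Lambda\ge cn$.

For a marker of cluster $j$, (1) and $\hat v\le\tau$ give
$$\log\Lambda\le k(\rho_j-\hat\mu)^2/(2\sigma^2).\tag{4}$$
This is $o(n)$ uniformly in $j$, because $ke_j^2\le n\|e\|^2$. The number of rules and the stopping weight are polynomial in $n$. So the node is split on a group indicator with high probability. After at most $R$ such splits, all nodes are pure.

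*Pure nodes.* Fix $0<\eta\le1/(10R)$. Call cluster $j$ *ordinary* if $|e_j|\le1/10$. All but $o(J)$ clusters are ordinary. At a pure main node of depth at most $\eta J$, an ordinary cluster has
$$|\rho_j-\hat\mu|\le1+\tfrac1{10}+\tfrac19+o(1)\le\tfrac32,$$
where $1/9$ bounds the mean of $h$ on the rest of the node. By (4), its markers have $\Lambda\le J^{9\beta/16}$.

At depths between $\eta J/2$ and $\eta J$, the stopping weight is at least $c|\mathcal C|J^\beta$. The chance of cutting off an ordinary cluster there is therefore $O(J^{-7\beta/16})$, and the expected number of such splits is $o(J)$. But a tree of depth at least $\eta J$ needs $\eta J/2-o(J)$ of them. By Markov's inequality the depth is below $\eta J$ with high probability. Since $\eta$ is arbitrary, the tree has $o_p(J)$ leaves.

*The fit.* Each main leaf is pure and has at least $cn$ observations, so its value is $\gamma+o_p(1)$. The other leaves have total mass $o_p(1)$. Their values are shrunken values of $\rho$ plus noise of variance at most $\sigma^2/k$, so they contribute $o_p(1)$ to the norm. The new tree is thus $\gamma+o_p(1)$ in norm, which gives $\|F-g\|=o_p(1)$.

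It follows that the next $\sigma^2$ tends to $S_*>1/2$. Each leaf has mass at least $1/(2J)$, so $|\mu|^2=O_p(J)$. A redrawn $\tau$ has $1/\tau=O_p(B)$ and $\tau=O_p(J)$. This restores the hypotheses. ∎

### 3.3 The warm chain is trapped

**Proposition 2.** *Suppose $\theta_0$ has $B=o(J)$, $|\mu|^2=o(n)$ and $\|F-g\|\to0$. Fix $0<\eta\le1/10$. With high probability, the sampler started at $\theta_0$ satisfies $\|F-g\|<3\sqrt\eta$ in each of its first $e^{\eta n/5}$ draws.*

*Proof.* Let $K$ be the number of splits in the forest. Then $F-g$ lies in the span of the block indicators and the markers in use.

We claim that the projection of $h$ on this span has squared norm at most $K/J$. The marked clusters contribute at most $K/(2J)$. On the unmarked part of a group, the mean of $h$ lies in $[-1,1]$, and the sum of $h$ over clusters is at most the number of marked clusters of that group in absolute value. These parts therefore contribute at most another $K/(2J)$. Hence, if $K\le\eta J$,
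$$\|f-F\|^2\ge\tfrac12-2\sqrt\eta\,\|F-g\|+\|F-g\|^2.\tag{5}$$

Put $K_0=\lfloor\eta J\rfloor$ and define
$$A_1=\{K=K_0\},\qquad A_2=\{K\le K_0,\ \|F-g\|\ge3\sqrt\eta\}.$$
By (5), $S\ge S_*-\eta-o(1)$ on $A_1$, and $S\ge S_*+3\eta-o(1)$ on $A_2$.

Under the prior, $K$ is dominated by a sum of independent Bernoulli$(q_d)$ variables, with $L(R+1)$ of them for each $d<J$. Take $\lambda=J^{3\beta/4}$. Separating the terms at $d=J^{7/8}$ shows that $\sum_{d<J}\log(1+\lambda q_d)=o(J)$. Therefore
$$\Pi(A_1)\le\lambda^{-K_0}e^{o(J)}\le e^{-3\eta n/2+o(n)}.$$
Since $\frac12\log\frac{S_*}{S_*-\eta}\le\frac54\eta$ and $\frac12\log\frac{S_*+3\eta}{S_*}\ge\eta$, we obtain
$$W(A_1\cup A_2)\le S_*^{-n/2}e^{-\eta n/4+o(n)}.$$

On the other hand, $B(\theta_0)\log n=o(n)$ and $S(\theta_0)\to S_*$. By (3),
$$n^{-B(\theta_0)}w(\theta_0)\ge S_*^{-n/2}e^{-o(n)}.$$
By (2) and a union bound, with high probability the chain avoids $A_1\cup A_2$ from the end of the first sweep until sweep $e^{\eta n/5}$. An update raises $K$ by at most one, so avoiding $A_1$ keeps $K$ below $K_0$. Avoiding $A_2$ then gives the claim. ∎

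*Proof of Theorem 1(a).* By the two propositions, with high probability all the draws in question are within $3\sqrt\eta$ of $g$. So is any average of them, while $\|f-g\|^2=1/2$.

If the interval at cluster $j$ contains $f_j$, then at least 2.5% of the draws have $|F_j-g_j|\ge1$. Each draw has this property at no more than $18\eta J$ clusters. The coverage is thus at most $720\eta+1/J$. Take $\eta$ small. ∎

**Remark.** Proposition 2 uses nothing about the proposals except that they add at most one split. It also holds for informed proposals and rotations with this property.

### 3.4 The cold chain succeeds

#### 3.4.1 Reduction to markers

The *reduced sampler* is BART with one marker per cluster and no group indicators. Its trees are lists that cut off one cluster at a time.

Consider the real sampler at a forest that uses only markers, and identify the copies of each marker. A main node containing $u\ge1$ clusters has between $Mu$ and $Mu+R$ available rules. A group indicator is thus proposed with probability at most $R/M$. Otherwise the proposal has the same law as in the reduced sampler.

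The acceptance ratios for grow and prune agree, because the rule probability cancels between prior and proposal. Those for change and swap differ by a factor of at most
$$\prod_{u\le J}\Big(1+\frac R{Mu}\Big)=1+O\Big(\frac{\log n}M\Big).$$
As $M=n^5$, the two chains can be coupled to agree for $n^4$ sweeps with high probability.

Until the proof of part (c) we study the reduced sampler, write $\pi$ for its posterior, and condition on the event $E$ of Lemma 1. That lemma has two consequences for the cold start $\theta_0$. The density of the chain relative to $\pi$ is at most $e^{Cn}$ from the end of the first sweep onward. Also, with high probability,
$$S\le2S(\theta_0)\le C\quad\text{for all of the first }n^4\text{ draws}.\tag{6}$$

#### 3.4.2 Local equilibrium

The relative entropy of the chain with respect to $\pi$ is at most $Cn$ after the first sweep, and it never increases. Call a later sweep *calm* if the entropy drops by at most $n^{-2}$ during it. All but $O(n^3)$ sweeps are calm. The statements below hold uniformly over calm sweeps.

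**Lemma 2.** *Let $\nu$ be the law of the state just after the variance draw in a calm sweep.*

1. *The law after each tree update of that sweep is within $o(1)$ of $\nu$ in total variation.*
2. *The law $\nu$ is within $o(1)$ in total variation of a law under which $\mu$, given the trees and $\sigma^2$, has its exact posterior distribution.*
3. *Under $\nu$, with high probability no grow move of the first tree has Metropolis–Hastings ratio at least $n$.*

*Proof.* Consider one update, with reversible kernel $Q$. Let $\varphi^2$ and $\psi^2=Q(\varphi^2)$ be the densities relative to $\pi$ before and after it. The entropy drop is
$$\iint\pi(d\omega)Q(\omega,d\omega')\,\varphi(\omega)^2\log\frac{\varphi(\omega)^2}{\psi(\omega')^2}.$$
This is itself a relative entropy, so it dominates the corresponding squared Hellinger distance. In a calm sweep, therefore,
$$\iint\pi(d\omega)Q(\omega,d\omega')\{\varphi(\omega)-\psi(\omega')\}^2\le n^{-2}.\tag{7}$$

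Let $G_0$ be the variance draw, and let $G_l$ redraw the leaves of tree $l$ without changing its structure. Each is a conditional expectation in $L^2(\pi)$. A change move leaves the structure unaltered with probability at least $1/J$, so $Q_l\ge(c/J)G_l$. Inserting this in (7) gives, for the relevant $G$,
$$\|\varphi-G\varphi\|_\pi^2+\|G\varphi-G\psi\|_\pi^2+\|G\psi-\psi\|_\pi^2\le CJ/n^2 .$$
All root densities in the sweep are thus within $C\sqrt J/n$ of one another, which proves claim 1.

Now let $\varphi$ be the root density of $\nu$. The same bounds give $\|\varphi-G_l\varphi\|_\pi^2\le CJ/n^2$ for every $l$. Given the trees and $\sigma^2$, the vector $\mu$ is Gaussian under $\pi$. Its precision is at least $1/\tau$, and the diagonal block of each tree is at most $n/\sigma^2+1/\tau$.

Let $\bar\varphi$ be the conditional expectation of $\varphi$ given the trees and $\sigma^2$. Apply Lemma 5 of the Appendix on $\{\sigma^2\ge s_0/2\}$, whose complement has $\nu$-probability at most $e^{-cn}$. This gives
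$$\|\varphi-\bar\varphi\|_\pi^2\le CJ/n+e^{-cn}\to0 .$$
Normalizing $\bar\varphi^2\pi$ proves claim 2.

For claim 3, restrict (7) to the transitions that grow the first tree with ratio at least $n$. By reversibility, the integral of $\psi(\omega')^2$ over them is the probability of accepting a prune whose ratio is at most $1/n$. It is therefore at most $1/n$. By the triangle inequality, the integral of $\varphi(\omega)^2$ is at most $4/n$. Whenever such a move exists, it is made with probability at least $c/J$. So it exists with probability $O(J/n)=o(1)$. ∎

#### 3.4.3 Every cluster is isolated

A tree *owns* a cluster if that cluster is one of its leaves. Let $O_j$ be the set of owners of cluster $j$, with $O_0=\emptyset$, and let $U$ be the set of unowned clusters. The fit equals its baseline value $F_0$ on all of $U$. Let $m_U$ be the mean response over the baseline and $U$ together.

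Under $\nu$ we have $\sigma^2/S\to1$ in probability. By (6), $\sigma^2$ lies in a fixed compact subset of $(0,\infty)$ with high probability.

**Lemma 3.** *Under $\nu$, the leaf values at any given cell are $O_p(1)$, uniformly in the cell, and*
$$|\mu|^2=O_p(J),\qquad F_0=m_U+O_p(1/k),\qquad\frac1J\sum_{j\text{ owned}}(F_j-\bar y_j)^2=o_p(1).$$

*Proof.* By Lemma 2 we may draw $\mu$ from its conditional posterior. Let $\zeta_l$ be the value of tree $l$ on the baseline, and put $u_j=\sum_{l\notin O_j}\zeta_l$. Integrating out the other leaves gives independent observations
$$\bar y_j\sim N(u_j,\ \sigma^2/n_j+|O_j|\tau),$$
where $n_j$ is the size of cell $j$. The posterior covariance of $\zeta$ is at most $\tau$ times the identity. Its posterior mean solves a weighted least squares problem in which every regressor, including those from the prior, lies in $\{0,1\}^L$.

By the Cauchy–Binet formula, a full-rank weighted least squares solution is a convex combination of the solutions of its nonsingular square subsystems (Ben-Tal and Teboulle, 1990). By Cramer's rule, the entries of each such solution are at most $L!\max_j|\bar y_j|$ in absolute value. Hence the posterior mean of $\zeta$ is bounded, and $\zeta=O_p(1)$.

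In the normal equation for $\zeta_1$, the unowned cells have $u_j=F_0$ and total weight at least $n/(2\sigma^2)$. The other terms have bounded residuals and total weight at most $(J+1)/\tau$. So the posterior mean of $F_0$ is $m_U+O(J/n)$. Its variance is at most $2\sigma^2/n$, which gives the claim about $F_0$.

Given $\zeta$, each owner's leaf at cluster $j$ has mean at most $|\bar y_j-u_j|$ in absolute value, and variance at most $\tau$. For an owned cluster, $F_j-\bar y_j$ has mean $O(|\bar y_j-u_j|/k)$ and variance at most $\sigma^2/k$. Markov's inequality gives the remaining claims. ∎

**Lemma 4.** *Under $\nu$, the set $U$ is empty with high probability.*

*Proof.* Suppose $U\ne\emptyset$, and let $j\in U$ have the largest cell mean, $Y=\bar y_j>1$. Every cluster mean in one group is at most half of every cluster mean in the next. Hence
$$\sum_{i\in U}\bar y_i\le2YJ/R,\qquad\sum_{i\in U}\bar y_i^2\le2Y^2J/R.$$
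The constant $m_U$ fits the baseline and $U$ at least as well as zero does. Lemma 3 therefore gives
$$F_0\le2Y/R+o_p(1),\qquad\sigma^2\le\sigma_0^2+Y^2/R+o_p(1).$$
Since $\sigma_0^2\le R^{-2}$,
$$\frac{(Y-F_0)^2}{\sigma^2}\ge\frac{R(1-2/R)^2}{1+1/R}-o_p(1)\ge R-5-o_p(1)\ge9+\frac8\beta-o_p(1).$$

Consider cutting cluster $j$ off the main leaf of the first tree. The partial residual has mean $Y-F_0+\zeta_1$ on the cluster. By Lemma 3 it has mean $\zeta_1+o_p(1)$ on the rest of the leaf. Thus (1) gives
$$\log\Lambda=\frac{k(Y-F_0)^2}{2\sigma^2}+o_p(k)\ge\Big(1+\frac{9\beta}8-o_p(1)\Big)\log J.$$
The current list has one leaf that can grow, and the proposed list has one node that can be pruned. The other factors in the Metropolis–Hastings ratio therefore multiply to at least $cJ^{-\beta}$. The ratio is at least $J^{1+\beta/8-o_p(1)}$, which exceeds $n$ with high probability. By claim 3 of Lemma 2, $\nu(U\neq\emptyset)\to0$. ∎

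#### 3.4.4 Consistency, coverage and the posterior

*Proof of Theorem 1(b).* By Lemmas 2–4, after every update of a calm sweep all clusters are owned with high probability, and
$$\|F-f\|=o_p(1),\qquad\sigma^2=\sigma_0^2+o_p(1),\qquad F_0=\bar y_0+O_p(1/k).\tag{8}$$
Almost all of the first $n^4$ sweeps are calm, and (6) bounds the error of every draw. Their average is therefore consistent.

For coverage, generate the leaf of tree $l$ at cluster $j$ in sweep $t$ from an independent standard normal $\xi_{tlj}$. Let $\xi_{tj}$ be the variable belonging to the last tree that owns $j$ at the start of sweep $t$, or to the first tree if there is no owner. For fixed $j$, the $\xi_{tj}$ are independent standard normals.

Choose $t\le n^4$ and $j\le J$ uniformly. A tree update changes the ownership of at most two clusters, so with high probability $O_j$ does not change during sweep $t$. When the last owner draws its leaf value $\mu'$, the Gaussian conditional gives the identity
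$$\frac{k}{\sigma^2}(F_j-\bar y_j)+\frac{\mu'}\tau=\Big(\frac k{\sigma^2}+\frac1\tau\Big)^{1/2}\xi_{tj}.$$
Here $\mu'=O_p(1)$ by Lemmas 2 and 3. The remaining updates of the sweep shift $F_j$ and $F_0$ equally, and by (8) the shift is $O_p(1/k)$. At the end of the sweep, therefore,
$$\sqrt k\,(F_j-\bar y_j)/\sigma_0=\xi_{tj}+o_p(1).$$
Hence, for all but a fraction $o_p(1)$ of the clusters, the empirical interval has endpoints $\bar y_j\pm\{z_{0.975}+o(1)\}\sigma_0/\sqrt k$, where $z_{0.975}$ is the normal quantile. Under the data distribution, the variables $\sqrt k(\bar y_j-f_j)/\sigma_0$ are independent standard normals. The coverage thus tends to $0.95$. ∎

*Proof of Theorem 1(c).* Return to the real sampler, and let $\theta$ be its state at the end of a calm sweep before $n^4$. With high probability $S(\theta)\le2\sigma_0^2$ and $|\mu|^2=o(n)$. Moreover
$$B(\theta)\log n\le L(J+1)\log n=(2L/\beta+o(1))\,n .$$
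On $A=\{\|F-f\|>0.01\}$ we have $S\ge10^{-4}$ for large $n$. By (3),
$$n^{B(\theta)}\,W(A)/w(\theta)\le e^{C_*n+o(n)}\,(2\cdot10^4\sigma_0^2)^{n/2}\to0 .$$
Lemma 1, restarted at $\theta$, gives the claim for every later sweep. Applying (2) to the whole space shows that the total mass of $W$ is at least $\frac12n^{-B(\theta)}w(\theta)$. Hence $\pi(A)\to0$ as well. ∎

## 4 A separation for a fixed distribution

The design of Section 3 changes with $n$. The next result shows that a separation of any polynomial order occurs under independent sampling from a single distribution. In this section, norms and projections refer to the population law of the predictors.

**Theorem 2.** *Fix $L$, $I$, the hyperparameters and the move probabilities, with no swap moves. Fix an integer $s\ge1$ and $\varepsilon>0$. There is a regression model with finitely many binary predictors, mean $f$ and standard normal errors for which the following holds, given $n$ independent observations.*

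*(a) With high probability, every XBART draw and each of the first $n^s$ draws of every warm chain has $\|F-f\|^2\ge1/2$.*

*(b) For every $\delta>0$ there is $t_0$, not depending on $n$, such that the draws $F^{(t)}$ of the cold chain satisfy*
$$\liminf_{n\to\infty}\ \mathbb P\big(\|F^{(t)}-f\|\le\delta\text{ for all }t_0\le t\le n^s\big)\ge1-\varepsilon .$$

### 4.1 The distribution

Let $D=2(s+L+2)$. The predictors are a flag $z\in\{0,1\}$ and $M$ copies of each of $D$ bits $u_i\in\{-1,1\}$. The constant $M$ is chosen below. Give $(u,0)$ probability proportional to $1$, and $(u,1)$ probability proportional to $\gamma_u$. Set
$$\chi(u)=u_1\cdots u_D,\qquad h=(1-z)\chi,\qquad f=h+\kappa z .$$

Let $5e_0$ be the smallest positive squared distance from $\chi$ to a span of subcube indicators, under the uniform law on the cube. We take $\kappa\in(1,2)$ and $0<\gamma_u<e_0/9$. Then $\|h\|^2=\mathbb P(z=0)\ge1/2$ and $\|f-\chi\|^2<e_0$.

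One further condition is needed. For a span $V$ of subcube indicators, put $V^+=V+\sum_iu_iV$. Let
$$\bar f=\mathbb E(f\mid u)=\frac{\chi+\kappa\gamma}{1+\gamma}.$$
Writing $P_V$ for orthogonal projection, we require
$$P_{V^+}\bar f\ne P_V\bar f\quad\text{whenever }V^+\ne V.\tag{9}$$

The difference in (9) is a rational function of $(\gamma,\kappa)$. Its mixed derivative in $\kappa$ and $\gamma_u$ at $\gamma=0$ is $(P_{V^+}-P_V)\mathbf 1_{\{u\}}$, computed under the uniform law. This is nonzero for some $u$. There are finitely many $V$, so (9) holds for almost every $(\gamma,\kappa)$. Fix such a pair.

### 4.2 The warm chain

*Proof of Theorem 2(a).* We claim that, with high probability, after each XBART update the first tree is a single split on $z$ and the other trees are roots. Moreover $\mu=O_p(1)$ and $F=\kappa z+O_p(n^{-1/2})$.

This follows by induction, during which $\sigma^2$ and $\tau$ remain tight in $(0,\infty)$. At the root of the first tree, splitting on $z$ explains variance $\operatorname{Var}(\kappa z)$. Splitting on a bit explains the strictly smaller amount $\operatorname{Var}\,\mathbb E(\kappa z\mid u_i)$. So $z$ is chosen. In its two children, and at the roots of the other trees, every difference of child means is $O_p(n^{-1/2})$. By (1), every rule there has $\Lambda=O_p(n^{-1/2})$, and XBART stops.

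If all trees have depth less than $D$, every leaf leaves some bit free. Then $F-\kappa z$ is orthogonal to $h$, so $\|F-f\|^2\ge1/2$. An update raises the depth by at most one. It thus suffices to show that the chain avoids the set $A$ of forests whose largest depth is exactly $D-1$.

Consider the finite-dimensional space of functions orthogonal to $h$. On its unit ball, the empirical inner product with $y-\kappa z$ is uniformly $O_p(n^{-1/2})$, by the central limit theorem. So for a warm start $\theta_0$, uniformly over $\theta\in A$,
$$S(\theta)\ge S(\theta_0)+\tfrac12\|F-\kappa z\|^2-O_p(1/n).$$
Consequently
$$\frac{W(A)}{w(\theta_0)}\le O_p(1)\int_A\Pi(\theta)\,\big(1+c\|F-\kappa z\|^2\big)^{-n/2}.$$
Every forest in $A$ has a tree with at least $D$ leaves. Integrating first over $D$ of its leaf values bounds the integral by $O(n^{-D/2})$.

Since $B(\theta_0)=L+1$, (2) bounds the probability of $A$ at each update by $O_p(n^{L+1-D/2})=O_p(n^{-s-1})$. The first sweep cannot reach $A$. A union bound completes the proof. ∎

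### 4.3 The cold chain

*Proof of Theorem 2(b).* The proof has four steps.

*Step 1: descent.* Write $e=f-F$. Over a bounded number of sweeps, the leaf values are $O_p(1)$ and $\sigma^2$ is tight in $(0,\infty)$. A redrawn tree is the projection of its partial residual on its leaves, up to $o_p(1)$. The logarithm of an acceptance ratio, multiplied by $2\sigma^2/n$, is the resulting fall in squared error, up to $o_p(1)$.

Two facts follow. No update increases $\|e\|^2$ by more than $o_p(1)$. Also, a grow proposal with leaf span $V'$ replaces $e$ by $e-P_{V'}e+o_p(1)$. This holds whether or not the proposal is accepted, since rejection with non-vanishing probability requires the two projections to agree asymptotically.

Suppose that at the start of a sweep $|\langle e,\mathbf 1_H\rangle|\ge c$, where $H$ is a leaf of tree $l$ or a child obtained by growing that tree. With probability bounded below, the first $l$ trees all propose to grow, and $\mathbf 1_H$ lies in the span proposed by tree $l$. The first $l$ changes in $e$ then have total length at least $c-o_p(1)$. By Pythagoras, the sweep lowers $\|e\|^2$ by at least $c^2/L-o_p(1)$. If $H$ is a leaf, or is obtained by splitting on a bit, the probability bound does not depend on $M$.

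*Step 2: reaching squared error $e_0$.* Call a forest *tame* if it uses $z$ only at nodes where all bits are fixed. Without swaps, tameness is lost only when $z$ is proposed at a node where a bit is available. This has probability at most $1/M$ per update.

Suppose a forest is tame, and $e$ is orthogonal to its leaves and to their children under all bit splits. Let $V$ be the span of the leaves after the splits on $z$ are deleted. Then $\mathbb E(F\mid u)\in V$, and $\bar f-\mathbb E(F\mid u)$ is orthogonal to $V^+$. By (9), $V^+=V$.

Thus $V$ contains the constants and is closed under multiplication by bits, so $\chi\in V$. As $F$ is the projection of $f$ on a space containing $V$, we get $\|e\|^2\le\|f-\chi\|^2<e_0$.

Up to duplicate predictors there are finitely many forests. By compactness, the hypothesis of Step 1 holds uniformly over tame states with $\|e\|^2\ge e_0$, using only leaves and bit splits. Hence there is $t_1$, independent of $n$ and $M$, such that within $t_1$ sweeps the chain either loses tameness or reaches $\|e\|^2<e_0$, with probability at least $1-\varepsilon/3-o(1)$. Choose $M\ge3Lt_1/\varepsilon$.

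*Step 3: reaching error $\delta/2$.* Let $V$ now be the leaf span of any forest, and suppose $e$ is orthogonal to $V$ and to $zV$. Since $ze=z(\kappa-F)\in zV$, we have $ze=0$. On $\{z=0\}$, the fit is the uniform projection of $\chi$ on a span of subcube indicators. So $\|e\|^2$ is either zero or at least $5e_0/2$.

By compactness again, the hypothesis of Step 1 holds uniformly when $\delta^2/4\le\|e\|^2\le2e_0$. A further bounded number of sweeps therefore reaches $\|e\|\le\delta/2$, with failure probability at most $\varepsilon/3+o(1)$.

*Step 4: staying there.* At the state reached, $B$ is bounded, $\mu=O_p(1)$ and $S\le1+\delta^2/4+o_p(1)$. On $\{\|e\|>\delta\}$ we have $S\ge1+\delta^2-o_p(1)$. By Lemma 1 and a union bound, the chain avoids this set for the next $n^s$ sweeps with high probability. ∎

## 5 Discussion

The advantage of the warm start seen by He and Hahn (2020) cannot be turned into a general guarantee. Even for a linear mean and Gaussian errors, the warm chain can need exponentially longer than the cold chain to become accurate. Their consistency theorem is not contradicted, since it concerns one tree, uniform predictors and no null cutpoint.

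Launching a chain from every XBART draw offers no protection in these examples, because all the chains make the same error. Adding a cold chain, run for long enough, would expose the failure through its smaller residual variance.

The examples are worst cases. Both rely on duplicated predictors, which make the best splits rare among random proposals while leaving them visible to XBART. The first also has a very large, though fixed, signal-to-noise ratio, and we have not optimized its constants or the exponents $n^4$ and $n^6$. Whether an exponential separation is possible with independent predictors, or with a fixed number of continuous ones, is left open.

## References

Abbe, E., E. Boix-Adserà, and T. Misiakiewicz (2022). The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. *Conference on Learning Theory*.

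Amit, Y. (1996). Convergence properties of the Gibbs sampler for perturbations of Gaussians. *Annals of Statistics* 24, 122–140.

Bandeira, A. S., A. Maillard, R. Nickl, and S. Wang (2022). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001.

Ben-Tal, A. and M. Teboulle (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications* 139, 165–170.

Chipman, H. A., E. I. George, and R. E. McCulloch (2010). BART: Bayesian additive regression trees. *Annals of Applied Statistics* 4, 266–298.

He, J. and P. R. Hahn (2020). Stochastic tree ensembles for regularized nonlinear regression. arXiv:2002.03375.

He, J., S. Yalov, and P. R. Hahn (2019). XBART: Accelerated Bayesian additive regression trees. *AISTATS*.

Jerrum, M. (1992). Large cliques elude the Metropolis process. *Random Structures and Algorithms* 3, 347–359.

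Kim, J. and V. Ročková (2023). On mixing rates for Bayesian CART. arXiv:2306.00126.

Krantsevich, N., J. He, and P. R. Hahn (2023). Stochastic tree ensembles for estimating heterogeneous effects. *AISTATS*.

Liu, K., S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu (2024). Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.

Ronen, O., T. Saarinen, Y. S. Tan, J. Duncan, and B. Yu (2022). A mixing time lower bound for a simplified version of BART. arXiv:2210.09352.

Tan, Y. S., O. Ronen, T. Saarinen, and B. Yu (2024). On the computational efficiency of Bayesian additive regression trees: An asymptotic analysis. arXiv:2406.19958.

Yang, Y., M. J. Wainwright, and M. I. Jordan (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics* 44, 2497–2532.

## Appendix: Block updates of a Gaussian vector

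The following inequality is known (see Amit, 1996). We include a proof for completeness.

**Lemma 5.** *Let $\mu$ be Gaussian with precision $\Omega\succeq\lambda_-\mathrm{Id}$. Partition its coordinates into blocks with $\Omega_{ll}\preceq\lambda_+\mathrm{Id}$. Let $G_l$ be conditional expectation given all blocks except the $l$th. Then every square-integrable $\varphi$ satisfies*
$$\operatorname{Var}\varphi\le\frac{\lambda_+}{\lambda_-}\sum_l\mathbb E(\varphi-G_l\varphi)^2 .$$

*Proof.* Standardize $\mu$ by centering it and multiplying by $\Omega^{1/2}$. Then $G_l$ averages over the image of the $l$th coordinate block. Let $P_l$ be the orthogonal projection on this image. We have
$$\sum_lP_l=\Omega^{1/2}\operatorname{diag}(\Omega_{ll})^{-1}\Omega^{1/2}\succeq(\lambda_-/\lambda_+)\,\mathrm{Id}.$$
Identify the Hermite polynomials of degree $r\ge1$ with symmetric $r$-tensors. On them, $G_l$ acts as
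$$(\mathrm{Id}-P_l)^{\otimes r}\preceq(\mathrm{Id}-P_l)\otimes\mathrm{Id}^{\otimes(r-1)} .$$
Hence $\sum_l(\mathrm{Id}-G_l)\succeq(\lambda_-/\lambda_+)\,\mathrm{Id}$ in every positive degree. Summing over degrees proves the inequality. ∎
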